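# Noise Connects the Graph of Threshold-Based Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold-based subspace clustering (TSC) joins every data point to the $s$ points with which it has the largest absolute inner products. For each cluster of this graph to be connected, existing guarantees ask for $s$ of order $\log n$ on clean data and $s$ of order $n$ on noisy data. We ask how the required $s$ actually depends on the noise, and find that noise lowers it. In the standard stochastic model with fixed subspace dimension $q$, no bounded $s$ suffices on clean data, whereas $s=2$ suffices at a small constant noise level. For $q\ge6$ we determine the whole transition. At noise level $n^{-a}$, the graph with $s\ge 2$ neighbors passes from connected to disconnected at
$$a=\frac{2}{q-1}-\frac{2}{(q+2)s+2q-3}.$$
The critical obstruction is a group of $s+1$ points shielded by a Gale configuration. For $3\le q\le5$ the same proof gives upper and lower bounds, which do not always match.

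## 1 Introduction

Many subspace clustering methods build a similarity graph and read the clusters off it. The graph must have no edges between different subspaces, and it must be connected within each subspace. The second requirement is known as the graph connectivity problem. It is central to the private algorithm of Wang, Wang and Singh [12], which runs TSC [7] on subsamples and needs the different runs to return nearly the same subspaces.

For this purpose, Lemma 3.5 of [12] proves connectivity of TSC under Gaussian noise. Its proof treats noise as a bounded perturbation and absorbs it by joining each point to at least $4\%$ of its cluster. Since $O(\log n)$ neighbors are enough without noise [7], it is natural to ask how many neighbors the noise really costs.

The answer is that it saves neighbors. Noise makes the norms unequal, and inner products favor long vectors. A small set of unusually long points, which we call *hubs*, therefore receives all the edges. Every other point links the hubs that it selects. When ordinary points greatly outnumber hubs, two selections per point are enough.

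We prove two matching results. The first gives connectivity with a bounded number of neighbors, down to $s=2$, over a polynomial range of noise levels. To our knowledge it is the first guarantee with bounded $s$ in fixed subspace dimension. The second exhibits an isolated group of $s+1$ points below a critical noise level. For $q\ge6$ the two ranges meet for every $s\ge 2$, so they give the exact number of neighbors needed.

**Related work** For uniform points in the plane, the nearest neighbor graph connects at $s=\Theta(\log n)$ [13, 1]. Heckel and Bölcskei [7] showed that $s\ge6(12\pi)^{q-1}\gamma\log n$, with $\gamma>1$, suffices for noiseless TSC. Their noisy analysis excludes false connections but does not address connectivity. The closest result to ours is the lemma of [12] mentioned above, which unlike ours is non-asymptotic and allows large noise. Hu [8] recently obtained connectivity laws for fixed-radius graphs on spheres of every dimension.

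Randomness is known to help in other neighbor graphs. Three neighbors suffice when all distances are independent [4], and choosing neighbors at random from a larger neighborhood gives sparse graphs with good connectivity [2, 9]. Hubs in neighbor graphs are documented in [11]. Our proofs borrow the parabolic rescaling used for random polytopes [3] and a point configuration of Gale [5].

## 2 Preliminaries

### 2.1 Notations

The integers $q\ge3$ and $s$ are fixed and $n\to\infty$. The ambient dimension $d\ge q$ and the noise level $\sigma$ may depend on $n$. We write
$$m=q-1,\qquad h=\sigma/\sqrt d,\qquad L=\log n .$$
An event holds *whp* if its probability tends to one. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

### 2.2 The stochastic model and the TSC graph

We use the model of [12], at first with one cluster. The points are $x_i=y_i+hg_i$, $i\le n$. Here $y_i$ is uniform on the unit sphere of a $q$-dimensional subspace $\mathcal S\subseteq\mathbb R^d$, $g_i\sim\mathcal N(0,I_d)$, and all are independent. Write $x_i=(u_i,w_i)\in\mathcal S\oplus\mathcal S^\perp$, and put $\rho_i=\|u_i\|$ and $e_i=u_i/\rho_i$.

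**Definition 2.1** (TSC graph; [12], Algorithm 2). *The out-neighbors of $i$ are the $s$ indices $j\ne i$ with the largest $|\langle x_i,x_j\rangle|$. The undirected graph $G_s$ joins each point to its out-neighbors.*

The graphs increase with $s$. Let $s^*$ be the least $s$ for which $G_s$ is connected.

## 3 Connectivity of noisy TSC

### 3.1 The critical noise level

Define
$$\kappa_s=s+1+\frac{3s-1}{m},\qquad \kappa_s'=\min\{\kappa_s,\;m(s-1)\},$$
$$a_s=\frac2m\cdot\frac{\kappa_s}{\kappa_s+1}=\frac2{q-1}-\frac{2}{(q+2)s+2q-3},\qquad a_s'=\frac2m\cdot\frac{\kappa'_s}{\kappa'_s+1}.$$
We have $a'_s=a_s$ for all $s\ge2$ when $q\ge6$. Equality also holds for $q=5$, $s\ge3$, and for $q=4$, $s\ge4$.

**Theorem 3.1** (Connectivity). *There is an absolute constant $\sigma_0>0$ with the following property. Fix $s\ge2$ and $a<a'_s$. If $d=n^{o(1)}$, $\sigma^2\log n=o(d)$ and $n^{-a}\le\sigma\le\sigma_0$, then $G_s$ is connected whp.*

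**Theorem 3.2** (Disconnection). *Let $d\ge q$ be arbitrary, fix $a>0$, and suppose $0\le\sigma\le n^{-a}$. Then $G_1$ is disconnected whp. If $s\ge2$ and $a>a_s$, then whp $G_s$ has a component with exactly $s+1$ vertices.*

Theorem 3.1 is proved in Appendices B and C, and Theorem 3.2 in Appendix D. Together they identify $s^*$.

**Corollary 3.3** (The number of neighbors). *Let $q\ge6$, $d=n^{o(1)}$ and $\sigma=n^{-a+o(1)}$. If $0<a<2/(q-1)$ and $a\notin\{a_2,a_3,\dots\}$, then whp*
$$s^*=\min\{s\ge2:\ a<a_s\}.$$
*If $a\ge2/(q-1)$, or if $\sigma=0$, then $s^*\to\infty$ in probability.*

For example, take $q=9$, the dimension used for face images in [12]. Exactly two neighbors are needed for $0<a<29/148$, and exactly three for $29/148<a<5/24$. Further steps accumulate at $a=1/4$.

### 3.2 Where the exponent comes from

The following picture is informal. Norms fluctuate by about $h$, and an angle $\varphi$ lowers an inner product by about $\varphi^2/2$. A hub therefore competes within an angle of about $\sqrt h$. This divides the sphere into $R$ regions with $N$ points each, where
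$$R=h^{-m/2},\qquad N=nh^{m/2}. \tag{1}$$
Each region contains only $n^{o(1)}$ hubs.

Rescale a region to unit size. Its points are then spaced $\epsilon=N^{-1/m}$ apart. A group of $s+1$ hubs escapes notice if it is competitive only in a patch of diameter $\epsilon$, and it is closed if its own members lie in that patch. Given one member, each of the others must match it to within $\epsilon$ in $m$ angular coordinates and in length. This has probability $\epsilon^{(m+1)s}$.

In every direction leaving the patch, $s$ other hubs must overtake the group at once. The least number of vectors in $\mathbb R^m$ that puts $s$ in every open half-space is $2s+m-1$. Each of these hubs must nearly tie with the group, which has probability $\epsilon$. The total is
$$\epsilon^{(m+1)s+2s+m-1}=N^{-\kappa_s},$$
and the equation $RN^{-\kappa_s}=1$ gives $a=a_s$.

The main work is to show that no other shape or size of component is more likely. A larger patch must have a very thin boundary, or some point would link across it. We show that this forces $s-1$ further hubs into sets of very small measure.

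### 3.3 Several subspaces

**Corollary 3.4** (Exact clustering). *Consider a fixed number $k$ of $q$-dimensional subspaces with $\Theta(n)$ points each. Suppose their orthonormal bases satisfy $\|U_i^\top U_j\|_2\le1-c$ for $i\neq j$. Under the conditions of Theorem 3.1, the components of $G_s$ are exactly the clusters whp. PCA on each component estimates its projection matrix with Frobenius error $O_P(n^{-1/2})$.*

*Proof.* Gaussian tail bounds and Bernstein's inequality give $\langle x_i,x_j\rangle=\langle y_i,y_j\rangle+o(1)$ for all $i\ne j$ whp. Every point has $s$ points in its own cluster with $|\langle y_i,y_j\rangle|=1-o(1)$, while across clusters this quantity is at most $1-c$. So $G_s$ is the disjoint union of the graphs of the clusters, and Theorem 3.1 applies to each.

The covariance $UU^\top/q+h^2I$ of a cluster has eigengap $1/q$. Its empirical version has mean squared Frobenius error $O(\mathbb E\|x\|^4/n)=O(1/n)$. The Davis–Kahan theorem gives the last claim. ∎

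This supplies the agreement between subsamples that the sample-aggregate method [10, 12] requires, using graphs with at most $sn$ edges.

### 3.4 Discussion

The effect depends on using raw inner products, as [12] does. When $d=q$, normalizing the points returns exactly the noiseless model, where no bounded $s$ works. Conversely, adding a little Gaussian noise to clean data reduces the required $s$ to two.

## 4 Conclusion

Noise reduces the number of neighbors that TSC needs, and for $q\ge6$ it does so at the explicit exponents $a_s$. A gap between $a_s'$ and $a_s$ remains for $q=3$, for $q=4$ with $s\le3$, and for $q=5$ with $s=2$. Our results are asymptotic, and we have not treated growing $q$ or noise above $\sigma_0$.

## Appendix A Basic properties of the model and of convex sets

**Proposition A.1.** *The variables $e_i,\rho_i,w_i$ are independent, and $e_i$ is uniform. For small $h>0$ and $\rho=\|u\|\in[1/2,2]$, the densities of $u_i$ and of $\rho_i$ are within constant factors of $h^{-1}e^{-(\rho-1)^2/2h^2}$. Moreover, for an absolute constant $C$, whp all $i\ne j$ satisfy*
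$$|\rho_i-1|\le3h\sqrt L,\qquad |\langle w_i,w_j\rangle|\le Ch(\sigma\sqrt L+hL). \tag{2}$$

*Proof.* The first claim follows from rotation invariance. The density of $u_i$ equals
$$(2\pi h^2)^{-q/2}\,e^{-(\rho-1)^2/2h^2}\;\mathbb E\, e^{-\rho(1-\langle y,u/\rho\rangle)/h^2},$$
and the expectation is of order $h^m$. The bounds (2) follow from Gaussian concentration, Bernstein's inequality and a union bound. ∎

We call $(m-1)$-dimensional volume *area*. For a convex body $X\subset\mathbb R^m$, let $\operatorname{ar}(X)$ be the largest area of its $m$ coordinate projections. Put $X[\lambda]=X+\lambda(X-X)$.

**Proposition A.2.** *Let $Y\subseteq X$ be convex bodies and let $\lambda\ge1$.*

1. *$\operatorname{ar}(X)\ge\operatorname{vol}(X)^{1-1/m}$.*
2. *A slab of width $\delta$ meets $X$ in volume at most $\sqrt m\,\delta\operatorname{ar}(X)$.*
3. *If the projection of $X$ along $\theta$ has area $\alpha$, the longest chord parallel to $\theta$ has length between $\operatorname{vol}(X)/\alpha$ and $m\operatorname{vol}(X)/\alpha$.*
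4. *If $\operatorname{vol}X\le\lambda\operatorname{vol}Y$, then $X\subseteq Y[C\lambda]$. Passing from $Y$ to $Y[\lambda]$ multiplies projected areas by at most $(C\lambda)^{m-1}$, and the supremum of the absolute value of an affine function by at most $3\lambda$.*

*Proof.* Part 1 is the Loomis–Whitney inequality. For part 2, project each section along the coordinate in which the normal of the slab is largest. In part 3, the lower bound is Fubini's theorem, and the upper bound follows by inscribing a double cone in the Steiner symmetral.

For part 4, put $Y$ in John position. A point of $X$ at distance $r$ from the center forces $\operatorname{vol}X\ge cr$, which gives the inclusion. The other claims follow from the definition of $Y[\lambda]$ and the fact that $Y-Y$ lies in a translate of $CY$. ∎

## Appendix B Proof of Theorem 3.1: polynomially small noise

By passing to subsequences, we may assume that $\sigma=n^{-a+o(1)}$ for some $0\le a<a'_s$. Then $h=n^{-a+o(1)}$ as well. Here we treat $a>0$, and Appendix C treats $a=0$.

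With $R,N$ as in (1), set
$$\nu=1/N,\quad t=\sqrt{2\log N},\quad \Lambda=e^{\sqrt L},\quad b=\sigma L^2,\quad \delta_0=h^{1/2+1/(5q)}.$$
We write $X\lesssim Y$ for $X\le\Lambda^CY$, and note that $\Lambda^C=n^{o(1)}$. The assumption $0<a<a_s'$ gives
$$R\nu^{\kappa'_s}+R\delta_0^m\le n^{-c}. \tag{3}$$

### B.1 Local coordinates

Call $j$ a *hub* if $h(t-3)\le\rho_j-1\le3h\sqrt L$. Fix a $\sqrt h$-net of $O(R)$ points on the unit sphere of $\mathcal S$. For a net point $o$, identify $o^\perp\cap\mathcal S$ with $\mathbb R^m$. The *position* $\xi_i$ of point $i$ is defined by requiring $u_i$ to be a multiple of $o+\sqrt h\,\xi_i$.

The *window* at $o$ is $Q=[-\Lambda,\Lambda]^m$, and a hub is *local* if its position lies in $2Q$. For a local hub $j$, choose the sign of $x_j$ so that $\langle o,u_j\rangle>0$, and define
$$f_j(\xi)=\frac{\langle o+\sqrt h\,\xi,\,u_j\rangle-1}{h}=\beta_j+\langle p_j,\xi\rangle .$$
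Then $|\beta_j|,\|p_j\|\lesssim1$ and $p_j=(1+h\beta_j)\xi_j$.

By Proposition A.1, $n$ times the density of $(\beta_j,p_j)$, restricted to local hubs, is at most $CNe^{-(t-3)^2/2}\lesssim1$. Independence of the points gives the following rule.

**Counting rule.** *For bounded $r$, the expected number of $r$-tuples of distinct local hubs whose parameters $(\beta,p)$ lie in a given subset of $\mathbb R^{qr}$ is $\lesssim$ the Lebesgue measure of that subset.*

**Lemma B.1.** *Whp the following hold in every window.*

1. *The out-neighbors of a point $i$ with $\xi_i\in Q$ are local hubs positioned within distance $L$ of $\xi_i$. For local hubs $j,l\neq i$, if $f_j(\xi_i)>f_l(\xi_i)+b$, then $i$ ranks $j$ above $l$. For every direction $z$ in the window, the maximizer of $|\langle z,u_j\rangle|$ is a local hub.*
2. *There are $\lesssim1$ local hubs.*
3. *Every open simplex in $Q$ of volume at least $\Lambda\nu$ contains the position of a non-hub.*
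4. *For distinct local hubs $j,l$, the set $\{\xi\in Q:|f_j-f_l|\le2b\}$ lies in a slab of width $\delta_0$.*

*Proof.* A cap of radius $\sqrt h/2$ contains in expectation at least $ce^{t/2}\gg L$ points with $\rho_j\ge1+h(t-1)$. By Chernoff's bound and a net, whp every unit $z\in\mathcal S$ has $s+1$ points with $|\langle z,u_j\rangle|\ge1+h(t-2)$.

By (2), $|\langle w_i,w_j\rangle|=o(hb)$, and $b\to0$. So an out-neighbor $j$ of $i$ satisfies $|\langle e_i,u_j\rangle|\ge1+h(t-3)$. It is therefore a hub, at angle $O(\sqrt h\,L^{1/4})$ from $\pm e_i$. The same applies to the maximizer at $z$. The ranking claim follows from
$$|\langle x_i,x_j\rangle|=|\langle o,u_i\rangle|\,\bigl(1+hf_j(\xi_i)\bigr)+o(hb).$$

Part 2 follows from Chernoff's bound.

For part 3, condition on the norms. Whp there are at least $n/2$ non-hubs, and their directions are independent and uniform. The simplices in question correspond to cones of spherical measure at least $c\Lambda/n$, from a class of bounded VC dimension. By the $\varepsilon$-net theorem [6], whp the sample meets every member of such a class that has measure at least $CL/n$.

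For part 4, consider pairs with $|\beta_j-\beta_l|+\|p_j-p_l\|\le h^{1/2-1/(4q)}$. Their expected number over all windows is $\lesssim Rh^{q/2-1/4}=h^{1/4}$, so whp there are none. If the set in part 4 is nonempty, then $|\beta_j-\beta_l|\le2b+\sqrt m\Lambda\|p_j-p_l\|$. Since $b=h^{1-o(1)}$, this forces $\|p_j-p_l\|\gtrsim h^{1/2-1/(4q)}$. The width $4b/\|p_j-p_l\|$ is then at most $\delta_0$. ∎

The deterministic statements below assume the conclusions of Lemma B.1.

### B.2 The cells of a component

Let $A$ be a component of $G_s$ and $B$ its complement. Fix a window. Indices of the functions $f,F$ range over local hubs. Put $F_j=f_j+b$ for $j\in A$ and $F_l=f_l$ for $l\in B$. For $j\in A$ and $E\subseteq B$, define the polytope
$$C_j^E=\{\xi\in Q:\ F_j(\xi)\ge F_l(\xi)\text{ for all }l\in B\setminus E\}.$$
Set
$$V=\bigcup_{j\in A}C_j^\emptyset,\qquad \Omega=\bigcup_{j\in A,\ |E|\le s-1}C_j^E,\qquad v=\max_{j\in A,\ |E|\le s-1}\operatorname{vol}C_j^E .$$
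Thus $V$ is where the best hub of $A$ is at least as high as every hub of $B$, and $\Omega$ is where it is at least as high as the $s$-th best. We have $V\subseteq\Omega$ and $\operatorname{vol}\Omega\lesssim v$.

Outside the slabs of Lemma B.1(4), the ranking by $F$ is the true ranking. A non-hub positioned in $\Omega\setminus V$ and outside these slabs would have its first choice in $B$ and another out-neighbor in $A$, which is impossible. Up to a null set, this region is a union of $\lesssim1$ open simplices. Lemma B.1(3) and Proposition A.2(2) therefore give
$$\operatorname{vol}\bigl(X\cap(\Omega\setminus V)\bigr)\lesssim\nu+\delta_0\operatorname{ar}(X)\qquad\text{for every convex body }X\subseteq Q. \tag{4}$$

There are too many partitions $(A,B)$ for a union bound, so we use certificates of bounded size. Call an object *specified by* a set $T$ of local hubs if it is computed, by one of $\lesssim1$ fixed rules, from the parameters and sides of boundedly many members of $T$.

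For example, consider a polytope cut out of $Q$ by inequalities between functions $F_j$, $j\in T$. Each vertex solves $m$ of the defining equations, so it is specified by $T$. By Carathéodory's theorem, the polytope and each of its faces are unions of $\lesssim1$ simplices specified by $T$.

### B.3 Thin boundaries force near-ties

We measure a family of parallel lines by the area of its projection.

**Lemma B.2.** *Let $X\subseteq Q$ be a convex body with $\operatorname{ar}(X)\lesssim\alpha$, and let $\theta$ be a coordinate direction. Suppose the lines parallel to $\theta$ that meet both $X\cap V$ and $X\setminus\Omega$ have measure $\gtrsim\alpha$. Then there are $j\in A$, $l_0\in B$, a set $E\subseteq B\setminus\{l_0\}$ of size $s-1$, and a convex set $\Phi\subseteq X\cap\{F_j=F_{l_0}\}$ whose $\theta$-projection has area $\gtrsim\alpha$, such that*
$$|F_l-F_j|\lesssim\nu/\alpha+\delta_0\quad\text{on }\Phi\text{ for all }l\in E .$$

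*Proof.* Put $\delta=\nu/\alpha+\delta_0$. By (4) and Markov's inequality, at least half of these lines meet $X\cap(\Omega\setminus V)$ in length $\lesssim\delta$. On such a line, travel from $X\cap V$ towards $X\setminus\Omega$, and let $\xi$ be the point at which we first leave $\Omega$.

At $\xi$, the best hub $j$ of $A$ ties with the $s$-th best hub $l_0$ of $B$. Also, $\xi$ is within distance $\lesssim\delta$ of $V$, and all slopes are $\lesssim1$. Hence the set $E$ of the $s-1$ best hubs of $B$ satisfies $0\le F_l(\xi)-F_j(\xi)\lesssim\delta$.

There are $\lesssim1$ triples $(j,l_0,E)$, so one of them serves lines of measure $\gtrsim\alpha$. Let $\Phi$ be the subset of $X\cap\{F_j=F_{l_0}\}$ on which these inequalities hold. ∎

**Lemma B.3.** *For a sufficiently large constant $C_1$, suppose $\Lambda^{C_1}\nu\le v\le\Lambda^{-C_1}$. Then there are $\alpha\ge v^{1-1/m}$, a hub $j\in A$, a set $E\subseteq B$, and an $(m-1)$-dimensional convex set $D$ such that:*

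- *$D$ has area $\gtrsim\alpha$ and is specified by hubs outside $E$;*
- *$|F_l-F_j|\lesssim\delta$ on $D$ for all $l\in E$, where either $(|E|,\delta)=(s-1,\nu/\alpha)$ or $(|E|,\delta)=(1,\delta_0)$.*

*Proof.* Let $P$ be a polytope attaining the maximum $v$. Put $\alpha=\operatorname{ar}(P)$, let $\theta$ be a direction attaining it, and put $\omega=v/\alpha$. By Proposition A.2, $\alpha\ge v^{1-1/m}$, so $\omega\le v^{1/m}$. The longest $\theta$-chord of $P$ has length in $[\omega,m\omega]$.

**Case 1: $\omega\ge\Lambda^{C_1}\delta_0$.** For large $C_1$, (4) gives $\operatorname{vol}(P\cap V)\ge v/2$. The $\theta$-lines meeting $P\cap V$ therefore have measure at least $\alpha/(2m)$.

Since $\operatorname{vol}\Omega\lesssim v$, there is $1\le\lambda\lesssim1$, independent of $C_1$, such that the lines meeting $\Omega$ in length at least $\lambda\omega$ have measure at most $\alpha/(4m)$. For large $C_1$ we have $\lambda\omega\le1$. Put
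$$X=\bigl(P+[-\lambda\omega,\lambda\omega]\theta\bigr)\cap Q\subseteq P[\lambda].$$
Then $\operatorname{ar}(X)\lesssim\alpha$, and lines of measure at least $\alpha/(4m)$ meet both $X\cap V$ and $X\setminus\Omega$. Lemma B.2 provides $j,l_0,E,\Phi$.

We now replace $\Phi$ by a set that does not depend on $E$. Some $C_{j'}^\emptyset$ meets $P$ in volume $\gtrsim v$. The larger polytope $C_{j'}^E$ has volume at most $v$. So it contains a simplex $S$, specified by hubs outside $E$, with $\operatorname{vol}S\le v$ and $\operatorname{vol}(S\cap P)\gtrsim v$.

Apply Proposition A.2(4) to $S\cap P$ inside $P$ and inside $S$. This gives a fixed $\lambda'\lesssim1$ such that $X\subseteq S[\lambda']$ and the $\theta$-projection of $S[\lambda']$ has area $\lesssim\alpha$. Let
$$D=S[\lambda']\cap\{F_j=F_{l_0}\}.$$
Comparing projections shows that $\Phi$ fills a fraction $\gtrsim1$ of $D$. By Proposition A.2(4), applied within the hyperplane, the bound $\lesssim\nu/\alpha+\delta_0$ extends from $\Phi$ to $D$. If $\nu/\alpha\ge\delta_0$, we have the first alternative. Otherwise, keep one element of $E$ to get the second.

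**Case 2: $\omega<\Lambda^{C_1}\delta_0$.** Write $P=C_j^{E_0}$. Its $\theta$-chords have length $\lesssim\delta_0$. So almost every chord has one end on a hyperplane $\{F_j=F_l\}$ with $l\in B\setminus E_0$, and the other on a different facet hyperplane $\Pi$ of $P$. One pair $(l,\Pi)$ serves chords of measure $\gtrsim\alpha$.

The function $\psi=F_j-F_l$ is nonnegative on the facet $P\cap\Pi$, and is $\lesssim\delta_0$ on a fraction $\gtrsim1$ of it. By Proposition A.2(4), $\psi\le\delta':=\Lambda^C\delta_0$ on the whole facet.

Put $P'=C_j^{E_0\cup\{l\}}\cap\Pi$. Since $P'\cap\{\psi\ge0\}=P\cap\Pi$, we have $\psi\le\delta'$ throughout $P'$. Choose a simplex $S=\operatorname{conv}(\zeta_1,\dots,\zeta_m)\subseteq P'$, specified without $l$, in which $\{\psi\ge0\}$ has area $\gtrsim\alpha$. Label it so that $\psi(\zeta_1)\ge0$.

Let $\lambda_i$ be $\min\{1,\delta'/|\psi(\zeta_i)|\}$ rounded down to a power of two. There are $O(L)$ possible values for each. At any point of $S$ with $\psi\ge0$, the $i$-th barycentric coordinate is at most $2\lambda_i$. Therefore
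$$D=\operatorname{conv}\{\zeta_1+\lambda_i(\zeta_i-\zeta_1):1\le i\le m\}$$
has area $\operatorname{area}(S)\prod_{i\ge2}\lambda_i\gtrsim\alpha$. At its vertices $|\psi|\le2\delta'$. Take $E=\{l\}$. ∎

Given $D$ and $F_j$, the parameters of each $l\in E$ are confined to a set of measure
$$\lesssim\delta^m/\alpha. \tag{5}$$
Indeed, $D$ contains a simplex of comparable area. Send $(\beta_l,p_l)$ to the values of $F_l$ at the $m$ vertices of this simplex, together with the normal component of $p_l$. This linear map has Jacobian $\gtrsim\alpha$.

### B.4 Small components

**Lemma B.4.** *Whp every component has a window in which $v>\Lambda^{-C_1}$.*

*Proof.* Let $W\subseteq A$ be a minimal nonempty set closed under taking out-neighbors. It is strongly connected, has at least $s+1$ elements, and consists of hubs. Let $j_0\in W$ have the largest $\rho$. Choose further distinct $j_1,\dots,j_s\in W$ so that each has an arc to an earlier one.

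Use a window centered within $\sqrt h$ of $e_{j_0}$. These hubs and their neighbors have positions within $O(L)$ of the origin. Suppose $v\le\Lambda^{-C_1}$.

If $v\ge\Lambda^{C_1}\nu$, take $E$ from Lemma B.3. Otherwise take $E=\emptyset$ and replace $v$ by its upper bound $\Lambda^{C_1}\nu$. Put $\tau=|E|\le s-1$ and $K=2s+m-1$. We derive three kinds of constraints that do not involve $E$.

*Positions.* If $j_i$ has an arc to $j_{i'}$, it ranks $j_{i'}$ above all of $B$. By Lemma B.1(1),
$$\xi_{j_i}\in C_{j_{i'}}^\emptyset\subseteq C_{j_{i'}}^E .$$
So for $i\ge1$, the position $\xi_{j_i}$ lies in a simplex of volume at most $v$, specified by an earlier $j_{i'}$ and $B\setminus E$.

*Heights.* Each $j_i$ receives an arc from $W$, so $C_{j_i}^E$ is nonempty. The function $F_{j_i}-\max_{l\in B\setminus E}F_l$ thus has a nonnegative maximum on $Q$. Its slopes are $\lesssim1$, and it is nonnegative only on a set of volume at most $v$. Hence its maximum is $\lesssim v^{1/m}$.

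This maximum is attained at a vertex $\zeta$ of the subdivision of $Q$ induced by $\max_{l\in B\setminus E}F_l$. So there are $l\in B\setminus E$ and a point $\zeta$ specified by $B\setminus E$ with
$$0\le F_{j_i}(\zeta)-F_l(\zeta)\lesssim v^{1/m}.$$
The change of variables $(\beta,p)\mapsto(\beta,\xi)$ has Jacobian $1+o(1)$. At fixed position, $\partial F_{j_i}(\zeta)/\partial\beta_{j_i}=1+o(1)$. The position and height constraints together therefore confine each of $j_1,\dots,j_s$ to a set of measure $\lesssim v^{1+1/m}$.

*Competitors.* Put $\xi_0=\xi_{j_0}$ and $\gamma_l=F_{j_0}(\xi_0)-F_l(\xi_0)$ for $l\in B$. By the choice of $j_0$ and Cauchy–Schwarz, $F_{j_0}(\xi_0)\ge F_j(\xi_0)$ for each out-neighbor $j$ of $j_0$. Since $\xi_0\in C_j^\emptyset$, every $\gamma_l$ is nonnegative.

Sort the hubs of $B$ by $\gamma_l$. Let $\gamma_{(1)}\le\gamma_{(2)}\le\cdots$ be the sorted values truncated at $1$, padded with ones if necessary. By Gram–Schmidt, choose an orthonormal basis $\theta_1,\dots,\theta_m$ such that the hub $l$ of rank $2s-1+i$, if it exists, has $p_l-p_{j_0}\in\operatorname{span}(\theta_1,\dots,\theta_i)$. Let $1\le\lambda\lesssim1$ bound all $\|p_l-p_{j_0}\|$, and define
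$$Y=\Bigl\{\sum_i c_i\theta_i:\ |c_i|\le\frac{\gamma_{(2s-1+i)}}{m\lambda}\Bigr\}.$$

For $y\in Y$, no hub of $B$ of rank at least $2s$ exceeds $F_{j_0}$ at either of $\xi_0\pm y$. Each of the first $2s-1$ hubs exceeds it at no more than one of these two points. So one of the two points lies in $\Omega$. It follows that $\operatorname{vol}Y\le2\operatorname{vol}\Omega$, and hence
$$\prod_{i=2s}^{K}\gamma_{(i)}\lesssim v .$$
These are the $m$ largest of the first $K$ values, so $\prod_{i=\tau+1}^K\gamma_{(i)}\lesssim v^{(K-\tau)/m}$.

Keep $K-\tau$ of the first $K$ ranks, avoiding $E$, and discard those with truncated value $1$. We obtain at most $K-\tau$ hubs of $B\setminus E$ whose gaps lie in $[0,1]$ and have product $\lesssim v^{(K-\tau)/m}$. Given $j_0$, each gap is affine in $\beta_l$ with slope $-1$. The set $\{\gamma\in[0,1]^r:\prod\gamma_i\le x\}$ has measure $O(x(1+|\log x|)^r)$. So this constraint has measure $\lesssim v^{(K-\tau)/m}$.

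*Counting.* Round $v$ and $\alpha$ to powers of two, which leaves $O(L^2)$ choices. Apply the counting rule to the boundedly many hubs in the certificate, integrating in this order, from outermost to innermost:

1. the hub $j_0$;
2. the hubs of $B\setminus E$;
3. the hubs $j_1,\dots,j_s$;
4. any other hubs of $A$ used in Lemma B.3;
5. the hubs of $E$.

Since $K/m+s(1+1/m)=\kappa_s$, the bound (5) shows that the expected number of certificates over all windows is
$$\lesssim R\,v^{\kappa_s-\tau/m}\,(\delta^m/\alpha)^\tau .$$
If $\tau=0$, this is $\lesssim R\nu^{\kappa_s}$. In the first alternative of Lemma B.3, $\alpha\ge v^{1-1/m}$ gives $\delta^m/\alpha\le v^{1/m}(\nu/v)^m$. The count is then
$$\lesssim Rv^{\kappa_s}(\nu/v)^{m(s-1)}\le R\nu^{\kappa_s'} .$$
In the second alternative, it is $\lesssim Rv^{\kappa_s-1}\delta_0^m\le R\delta_0^m$. All three bounds tend to zero by (3). ∎

### B.5 Large components

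Suppose the conclusion of Lemma B.4 holds and there are two distinct components $A,A'$. Let $\Gamma$ be the set of directions $z$ at which the maximizer of $|\langle z,u_j\rangle|$ belongs to $A$. By Lemma B.1 and (4), in each window the sets $\Gamma,V,\Omega$ agree up to volume $\lesssim\nu+\delta_0$. So $\Gamma$ has volume $\gtrsim1$ in some window. The same reasoning for $A'$ shows that $\Gamma^c$ has volume $\gtrsim1$ in some window.

Windows at neighboring net points overlap in volume at least one, and one of $\Gamma,\Gamma^c$ occupies half of the overlap. Following a chain of windows, we find a single window in which both sets have volume $\gtrsim1$. There, $\operatorname{vol}V\gtrsim1$ and $\operatorname{vol}(Q\setminus\Omega)\gtrsim1$.

Take two independent uniform points of $Q$, and change the first into the second one coordinate at a time. With probability $\gtrsim1$ this path starts in $V$ and ends outside $\Omega$. Each intermediate point is uniform, so by (4) it lies in $\Omega\setminus V$ with probability at most $n^{-c}$. Hence, in some coordinate direction, lines of measure $\gtrsim1$ meet both $V$ and $Q\setminus\Omega$.

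Apply Lemma B.2 with $X=Q$ and $\alpha=1$. Proposition A.2(4) extends its bound to $D=Q\cap\{F_j=F_{l_0}\}$. By (5), the expected number of these configurations over all windows is
$$\lesssim R(\nu+\delta_0)^{m(s-1)},$$
which tends to zero by (3). Thus $G_s$ is connected whp. ∎

## Appendix C Proof of Theorem 3.1: noise of order $n^{-o(1)}$

Now $h=n^{-o(1)}$, $h^2L\to0$ and $\sigma\le\sigma_0$. It suffices to treat $s=2$. Let $\mu$ be the law of a data point, and put $\eta=1/100$ and $t=\sqrt{2L}$. In this appendix, call $j$ a hub if
$$(1-\eta)ht\le\rho_j-1\le3h\sqrt L .$$

By Proposition A.1, whp there are $M\le n^{2\eta}$ hubs. Whp they all have $\|x_j\|\le2$. The net argument of Lemma B.1 shows that whp every unit $z\in\mathcal S$ has three hubs with $|\langle z,u_j\rangle|\ge1+(1-\eta/2)ht$. For small $\sigma_0$, (2) gives $|\langle w_i,w_j\rangle|\le\eta ht/10$.

So whp $G_2$ equals the graph $G'$ in which each point selects its two best hubs other than itself. We study $G'$ conditionally on which indices are hubs. The *weight* of a hub is the probability that it is the best hub for a fresh $x\sim\mu$.

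**Lemma C.1.** *Whp the hubs of every component of $G'$ have total weight at least $v=n^{-8\eta}$.*

*Proof.* Delete a hub $i$ and recompute the weights. Let $U$ be the set of $x$ whose best remaining hub has recomputed weight below $v$. Then $U$ is a cone, it is independent of $x_i$, and $\mu(U)\le Mv$.

Given $\rho$, the vector $x/\rho$ has law $P_\rho$, the product of the uniform law on the sphere and $\mathcal N(0,h^2\rho^{-2}I_{d-q})$. If $\rho,\rho'$ are within $3h\sqrt L$ of $1$, then for small $\sigma_0$,
$$\int\Bigl(\frac{dP_\rho}{dP_{\rho'}}\Bigr)^2dP_{\rho'}=\Bigl(1-(1-\rho'^2/\rho^2)^2\Bigr)^{-(d-q)/2}\le n^{200\sigma^2}\le n^\eta .$$
Some such $\rho'$ has $P_{\rho'}(U)\le2Mv$. By Cauchy–Schwarz, $\Pr[x_i\in U]\le\sqrt{2n^\eta Mv}$. Summing over the hubs gives $O(n^{-\eta/2})$.

If $x_i\notin U$, then $i$ and its first choice have original weights summing to at least $v$. Every component contains such a pair. ∎

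**Lemma C.2.** *Whp the following holds for every partition of the hubs into two sets of weight at least $v$. A fresh $x\sim\mu$ has its two best hubs on opposite sides with probability at least $n^{-40\eta}/4$.*

*Proof.* Let $J=\lceil n^{24\eta}\rceil$. Let $T$ be the probability, given the hubs, that the three best scores $|\langle x,x_j\rangle|$ lie within $20/J$ of each other.

On the events listed at the start of this appendix, all $x=(u,w)$ outside a set of measure $1/n$ satisfy $\|u\|\ge0.9$ and $\max_j|\langle w,w_j\rangle|\le0.1$. For such $x$, every hub within $20/J$ of the best has $|\langle u,e_j\rangle|\ge1/2$.

The conditional density of $\rho_j$ for a hub is at most $Ct/h$. Integrating over two of the norms, a given triple with $|\langle u,e_j\rangle|\ge1/2$ is nearly tied with probability at most $(Ct/(hJ))^2$. A union bound over triples and Markov's inequality give, whp,
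$$T\le n^{7\eta}/J^2+1/n .$$

Take independent $x=y+hg$ and $x'=y'+hg'$. For $\phi\in[0,1]$, let $y_\phi$ be the point at fraction $\phi$ of the geodesic from $y$ to $y'$, and put
$$x_\phi=y_\phi+h\bigl(g\cos(\pi\phi/2)+g'\sin(\pi\phi/2)\bigr).$$
Each $x_\phi$ has law $\mu$. Except with probability $1/n$, the path has speed at most $5$. Every score then changes by at most $10/J$ when $\phi$ advances by $1/J$.

With probability at least $v^2$, the best hubs at the two ends lie on opposite sides. At a step where the side switches, either the two best hubs lie on opposite sides, or the three best scores are within $20/J$. Writing $p$ for the probability in the lemma, we get
$$v^2\le1/n+J(p+T).$$
Since $JT=o(v^2)$, the claim follows. ∎

The non-hubs are independent of the hubs, and their law is within $n^{-1+2\eta}$ of $\mu$ in total variation. The probability that some partition as in Lemma C.2 is crossed by no non-hub is therefore at most $2^M\exp(-cn^{0.6})=o(1)$. By Lemma C.1, $G'$ is connected whp. This completes the proof of Theorem 3.1. ∎

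## Appendix D Proof of Theorem 3.2

Let $s\ge2$ and $a>a_s$. Define
$$r=n^{-1/m},\quad H=\max\{h,r^2\},\quad \ell=\sqrt H,\quad \epsilon=r/\ell\le1,\quad N_+=nH^{m/2}=\epsilon^{-m}.$$
Since $h\le\sigma\le n^{-a}$, we have
$$nN_+^{-\kappa_s-1}\ge n^{c}\qquad\text{and}\qquad\sigma L=o(\epsilon). \tag{6}$$
By (2), whp all $|\langle w_i,w_j\rangle|$ are $o(\ell r)$ and all $\rho_i$ are at most $1+HL$.

Gale's lemma [5] provides $K=2s+m-1$ unit vectors $\theta_1,\dots,\theta_K\in\mathbb R^m$ such that every open half-space through the origin contains at least $s$ of them. By compactness, there is $c_0\in(0,1]$ such that every unit vector has inner product at least $c_0$ with $s$ of them.

Choose finitely many further unit vectors $\theta'_1,\theta_2',\dots$ such that every unit vector has inner product at least $0.9$ with $s+1$ of them. We may take all these vectors distinct. Fix $c_1\le c_0/100$ smaller than half their minimum distance.

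**The configuration.** Fix a unit vector $o\in\mathcal S$ and put $\rho_*=1+h(\sqrt{2\log N_+}+3)$. The *zone* of $o$ consists of all $u$ with $\|u\|\le1+HL$ such that $|\langle u,z\rangle|\ge\rho_*-3H$ for some unit $z$ within angle $2\ell$ of $o$.

Consider a point $u_0=\rho e$ with $\rho\in[\rho_*,\rho_*+h]$ and $e$ within angle $\ell$ of $o$. Write $u^\perp$ for the component of $u$ orthogonal to $e$, and identify $e^\perp\cap\mathcal S$ with $\mathbb R^m$. Call $u_0$ an *anchor* if the sample has the following points.

| Type | Number | Range of $\rho-\langle u,e\rangle$ | Condition on $u^\perp$ |
|---|---|---|---|
| island | $s$, besides $u_0$ | $[-c_1\ell r,\ c_1\ell r]$ | $\lVert u^\perp\rVert\le c_1r$ |
| guard | one for each $\theta_i$ | $[\ell r/4,\ \ell r]$ | $\lVert u^\perp-\ell\theta_i\rVert\le c_1\ell$ |
| ring | one for each $\theta'_i$ | $[0.4\ell^2,\ 0.6\ell^2]$ | $\lVert u^\perp-\ell\theta'_i\rVert\le c_1\ell$ |

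We also require that no other point lies in the zone, and that no other point has direction within angle $4r/c_0$ of $\pm e$. All the listed points lie in the zone. We count $u_0$ as part of the island.

**The island is a component.** Let a point have direction proportional to $e+y$, with $y\perp e$. It ranks the other points by the score $|\langle u,e\rangle+\langle u^\perp,y\rangle|$, up to errors $o(\ell r)(1+\|y\|)$.

An island point has $\|y\|\le2c_1r$. It gives the other island points scores of at least $\rho-2c_1\ell r$. It gives guards and ring points at most $\rho-\ell r/5$, and points outside the zone at most $\rho-2H$. So it selects exactly the other $s$ island points.

Every point gives the island scores of at most $\rho+c_1\ell r+c_1\ell\|y\|$. There are two kinds of points outside the island.

- A guard or ring point has $\|y\|\ge0.9\ell$. At least $s$ ring points other than itself receive scores of at least $\rho-0.6\ell^2+(0.9-c_1)\ell\|y\|$.
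- Any remaining point has $\|y\|\ge4r/c_0$. At least $s$ guards receive scores of at least $\rho-\ell r+(c_0-c_1)\ell\|y\|$.

In both cases these scores exceed those of the island by at least $c\ell\|y\|$, which dominates the errors. So no outside point selects the island.

**Anchors exist.** First replace the sample by a Poisson process with mean $n$ points. A point at angle $\varphi$ from $\pm o$ can lie in the zone only if its norm is at least $\rho_*-3H+c(\varphi-2\ell)_+^2$. Integrating with Proposition A.1 shows that the zone contains $O(1)$ points in expectation. The same holds for the cone of angle $4r/c_0$. The emptiness requirements therefore cost only a constant factor.

Each set in the table contains a cap of directions, with an interval of norms for each direction. The caps have radius of order $r$ for the island and of order $\ell$ otherwise. The intervals lie within $O(H)$ of $\rho$. Their lengths are of order $\ell^2$ for the ring and $\ell r$ otherwise.

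If $H=h$, the density of the norm on these intervals is $n^{-o(1)}/(hN_+)$. If $H=r^2$, the intervals contain $[\rho-cH,\rho+cH]$ and have probability bounded below, including when $h=0$. In both cases, up to factors $n^{-o(1)}$, the expected numbers of points are at least:

- $\epsilon^{m+1}$ in the island set;
- $\epsilon$ in each guard set;
- $1$ in each ring set, and in the set of possible $u_0$.

By the Mecke formula, the expected number of anchors at $o$ is at least
$$n^{-o(1)}\epsilon^{(m+1)s+K}=n^{-o(1)}N_+^{-\kappa_s}.$$
If an anchor exists, the zone contains a bounded number of points, and hence a bounded number of anchors. So the same lower bound holds for the probability that there is an anchor at $o$.

This event depends only on directions within $O(\sqrt{HL})$ of $\pm o$. We can choose $n^{1-o(1)}/N_+$ centers for which these sets of directions are disjoint. By independence and (6), the probability that there is no anchor is at most $\exp(-n^{c})$. Conditioning the Poisson process to have exactly $n$ points multiplies this by $O(\sqrt n)$. This proves the claim for $s\ge2$.

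**One neighbor.** For $s=1$ and any $a>0$, use the island row of the table with $r$ replaced by $\ell$. Require only that $u_0$ and one island point are the sole points in the zone. These two points select each other, because the errors from $w$ are $o(H)$.

This event has probability $n^{-o(1)}$ at each of polynomially many independent centers. By the same argument, whp $G_1$ contains two disjoint mutual pairs. It then has at most $n-2$ edges and is disconnected. ∎
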